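\documentclass[]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Imn}{Im}
\DeclareMathOperator{\Rem}{Re}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Sign Ambiguities and Littlewood's Conjecture]{Sign Ambiguities in Fourier Phase Retrieval and Littlewood's Conjecture Modulo a Prime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase Retrieval, Stability, Wiener Norm, Littlewood's Conjecture}
\subjclass[2020]{42A05, 43A25, 11B30, 94A12}

\begin{abstract}
Changing the sign of $\widehat f$ on a set of frequencies does not change $|\widehat f|$. We study how large such a change has to be in $\ell^1$. We prove that for every prime $p$ and every $\Omega\subset\Z/p\Z$ with $1\le|\Omega|\le p/2$,
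$$\frac1p\sum_{x\in\Z/p\Z}\Big|\sum_{\xi\in\Omega}e^{2\pi i x\xi/p}\Big|\ge c\log|\Omega|,$$
which is Littlewood's conjecture modulo a prime. For signals on $\Z/p\Z$ whose Fourier transform has no zeros, we obtain a version of Steinerberger's stability estimate in which the $\ell^1$-distance enters only through an exponential factor. It retains his imaginary-part term and has an unavoidable error term $p^{-1/2}$. We also show that the least Wiener norm of a subset of $\mathbb F_2^n$ with density closest to $1/3$ is of order $n$. All three results follow from a rigidity theorem for integer-valued functions on finite abelian groups.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction}
Fourier phase retrieval asks what $|\widehat f|$ says about $f$; see \cite{gkr} for a survey. The most elementary obstruction is a change of sign. If $\Omega$ is any set of frequencies and
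$$\widehat g=(1-2\cdot 1_\Omega)\widehat f,$$
then $f$ and $g$ produce the same data. Steinerberger \cite{st} proposed to control such ambiguities through the $L^1$-distance of $f$ and $g$, and proved on $\R^n$ the inverse H\"older estimate
\begin{equation}\label{eq:st}
\|f-g\|_{L^2}\lesssim \big\||\widehat f|-|\widehat g|\big\|_{L^2}+\Big(\int_{|\widehat f|\le10\|f-g\|_{L^1}}|\widehat f|^2\Big)^{1/2}+J,
\end{equation}
where
$$J=\big\|\Imn\big(\overline{\widehat f}\,|\widehat f|^{-1}\widehat g\big)\big\|_{L^2}.$$
Railo \cite{railo} obtained related estimates in Sobolev spaces. For a change of sign, the first and third terms in \eqref{eq:st} vanish, and the middle term is useful when the $L^1$-distance is small. We ask how large that distance may be before it stops controlling $L^2$.

For the discrete Fourier transform this is an open problem even when $f$ is a point mass. In that case $f-g$ is twice the inverse Fourier transform of $1_\Omega$, and we are asking for the least $L^1$-norm of an exponential sum. For finite $\Omega\subset\Z$, Littlewood conjectured that
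$$\int_0^1\Big|\sum_{\xi\in\Omega}e^{2\pi i x\xi}\Big|\,dx\ge c\log|\Omega|.$$
This was proved by Konyagin \cite{kon} and by McGehee, Pigno \& Smith \cite{mps}. The same bound has been conjectured on $\Z_p=\Z/p\Z$ when $|\Omega|\le p/2$, see \cite{gk,ks}, but the known proofs do not carry over. For sets of density about $1/2$, where the question is called the Littlewood--Gowers problem, Green \& Konyagin \cite{gk} obtained $(\log p)^{1/3-o(1)}$ and Sanders \cite{s1} obtained $(\log p)^{1/2-o(1)}$. Konyagin \& Shkredov \cite{ks} proved the conjecture for $|\Omega|\le\exp((\log p/\log\log p)^{1/3})$. For sets of intermediate size, smaller powers of the logarithm are known \cite{schoen,s3}.

We prove the conjecture for sets of all sizes, in a form that tolerates errors in the data. The argument does not use \cite{kon,mps} and gives a new proof of their theorem.

\section{The Result}
Throughout, $\Gamma$ is a nontrivial finite abelian group, $G$ is its dual, and $e_x$ is the character of $G$ given by $x\in\Gamma$. We write $\widehat f=\sum_x f(x)e_x$. Norms on $\Gamma$ use counting measure and norms on $G$ use the uniform probability measure, so $\|\widehat f\|_{L^2}=\|f\|_{\ell^2}$. Each $F:G\to\mathbb C$ is the transform of a unique function $\check F$ on $\Gamma$. Its \emph{spectrum} and \emph{Wiener norm} are
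$$\spec F=\supp\check F\qquad\mbox{and}\qquad\|F\|_A=\|\check F\|_{\ell^1}.$$
The letters $c,C$ denote positive absolute constants.

\subsection{The simplest case.}
We begin with $\Gamma=\Z_p$ and the point mass $f=\delta_0$.

\begin{corollary}\label{c1}
For every prime $p$ and every $\Omega\subset\Z_p$ with $1\le|\Omega|\le p/2$,
$$\|1_\Omega\|_A=\frac1p\sum_{x\in\Z_p}\Big|\sum_{\xi\in\Omega}e^{2\pi i x\xi/p}\Big|\ge c\log|\Omega|.$$
\end{corollary}

Intervals show that this is optimal up to the constant. In the language of phase retrieval, a sign ambiguity $g$ of $\delta_0$ with $\|\delta_0-g\|_{\ell^1}\le c\log p$ is within $2p^{-1/4}$ of $\pm\delta_0$ in $\ell^2$. The next estimate allows other signals and inexact data. It is built from the same three quantities as \eqref{eq:st}.

\begin{corollary}\label{c2}
Let $q$ be the smallest prime factor of $|\Gamma|$. Suppose that $\widehat f$ has no zeros, and put $\kappa=\|1/\widehat f\|_A$. Then, for all $g:\Gamma\to\mathbb C$,
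$$\min_\pm\|f\pm g\|_{\ell^2}\le C\|\widehat f\|_{L^\infty}\,e^{C\kappa\|f-g\|_{\ell^1}}\Big(\kappa\big\||\widehat f|-|\widehat g|\big\|_{L^2}+\kappa J+q^{-1/2}\Big).$$
If $f,g\in\ell^1(\Z^n)$ and $\widehat f$ has no zeros on the torus, the same estimate holds without the term $q^{-1/2}$.
\end{corollary}

Thus the $\ell^1$-distance need not be small: it only affects the Lipschitz constant. The exponential dependence is necessary. On $\Z_p$, take $f=\delta_0$ and $\widehat g(\xi)=\Phi(\xi/p)$, where $\Phi$ is the $m$-th Fej\'er mean of $\operatorname{sgn}\cos(2\pi y)$ and $m\le p$ is large. Then $\kappa=1$, $J=0$ and
$$\|f-g\|_{\ell^1}\lesssim\log m,\qquad\big\||\widehat f|-|\widehat g|\big\|_{L^2}\lesssim m^{-1/2},\qquad\min_\pm\|f\pm g\|_{\ell^2}\ge1.$$
Changing the sign at a single frequency shows that the term $p^{-1/2}$ is also necessary.

\subsection{The General Result.}
We measure the size of a spectrum at level $t>0$ by
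$$N_F(t)=\sum_{x\in\Gamma}\log\Big(1+\frac{|\check F(x)|^2}{t^2}\Big).$$
Coefficients above $t$ are counted with a logarithmic weight. Those below $t$ contribute about $t^{-2}$ times their energy, which is the kind of quantity appearing in the middle term of \eqref{eq:st}. Integrating term by term gives
\begin{equation}\label{eq:int}
\int_0^\infty N_F(t)\,dt=\pi\|F\|_A.
\end{equation}
For an integer-valued function there is a dichotomy at every level. Either $N_F(t)\gtrsim1/t$, or the function is close to an integer-valued function with a small spectrum.

\begin{thm}
Let $\delta=2^{-29}$. Let $G$ be a finite abelian group and $F:G\to\Z$. Suppose that, for some $t>0$,
$$N:=N_F(t)\le\frac\delta t,$$
and let $P=\sum_{|\check F(x)|>t}\check F(x)e_x$. Then there is $F^*:G\to\Z$ such that
$$|\spec F^*|\le3N,\qquad\|F-F^*\|_{L^2}^2\le6Nt^2,\qquad\|F^*-P\|_A\le5Nt.$$
\end{thm}

We have not tried to optimize $\delta$, but it cannot be replaced by $5$. Indeed, the indicator of an interval of length $(p-1)/2$ in $\Z_p$ satisfies $N_F(t)\le5/t$ for all $t$. For large $p$ the conclusion fails at $t=p^{-1/2}$, because a nonconstant integer-valued function on $\Z_p$ has at least $p-1$ points in its spectrum. The closest earlier statement that we know is due to Gopalan, O'Donnell, Servedio, Shpilka \& Wimmer \cite{gossw}. They show that a Boolean function on $\mathbb F_2^n$ with energy at most $cs^{-2}$ outside $s$ coefficients is close to a Boolean function with at most $s$ nonzero coefficients.

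The Theorem is also informative in groups with many subgroups. Sanders \cite{s2} studied the dyadic form of the Littlewood--Gowers problem. He proved that a subset of $\mathbb F_2^n$ whose density is as close as possible to $1/3$ has Wiener norm at least $c\log n$. The correct order is $n$.

\begin{corollary}\label{c3}
If $\Omega\subset\mathbb F_2^n$ has density $\beta$, then
$$\|1_\Omega\|_A\ge c\log\frac1{4|\beta-1/3|}.$$
\end{corollary}

The closest density satisfies $|\beta-1/3|=2^{-n}/3$. It is attained by a disjoint union of at most $n$ cosets, which has Wiener norm at most $n$.

For arbitrary groups, recall the uncertainty principle $|\supp F|\cdot|\spec F|\ge|G|$ for $F\ne0$, in which indicators of cosets give equality.

\begin{corollary}\label{c4}
Every $F:G\to\Z$ with $\|F\|_A\le K$ is a sum of at most $2K$ functions $F_j:G\to\Z$ satisfying $\sum_j\|F_j\|_A\le2K$ and
$$|\supp F_j|\cdot|\spec F_j|\le e^{CK}|G|.$$
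\end{corollary}

Intervals in $\Z_p$ show that the exponential is needed. Corollary \ref{c4} may be compared with Cohen's idempotent theorem \cite{cohen}, whose quantitative forms \cite{gs,s3} express $F$ as a signed sum of indicators of cosets; in \cite{s3} their number is at most $\exp(K^{4+o(1)})$. Our pieces need not be cosets, and we do not claim an exponential bound for that problem in general groups.

\subsection{Main Idea and Extensions.}
The threshold $1/t$ comes from the argument in \cite{st}, with $F$ now playing the role of the signal. An integer-valued $F$ and its translate $F(\cdot+\xi)$ have Fourier coefficients of the same modulus. Let $H$ be their difference, and suppose $t=\|H\|_{L^1}>0$. Then $|\check H|\le\min(t,2|\check F|)$. Since $H$ is integer-valued,
$$t\le\|H\|_{L^2}^2\le\sum_x\min(t,2|\check F(x)|)^2\le5t^2N_F(t).$$
So $N_F(t)\ge1/(5t)$ whenever $t$ is the distance from $F$ to one of its translates. On a connected group these distances fill an interval, and \eqref{eq:int} produces a logarithm. On $\Z_p$ there need not be any translate close to $F$, and another argument is required.

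Suppose that $P$ has $M$ nonzero coefficients of controlled size, and that its rounding error $r$ has energy much less than $1/M$. Add $L$ random translates of $P$ with random signs, where $L$ is a large multiple of $M$. The sum can be described accurately with $O(M)$ bits, too few to reveal the $L$ signs. Yet reducing the sum modulo $2$ recovers the corresponding sum of translates of $r$. These facts are compatible only if most of the energy of $r$ lies on $O(M)$ coefficients. Subtracting that part of $r$ from $P$ decreases the error by a much larger factor than it increases the spectrum, so the procedure can be iterated. It converges to an integer-valued function, whose spectrum is bounded by a determinant argument.

Our results concern changes of sign, and this is why $J$ remains in Corollary \ref{c2}. Continuously varying phases lead instead to the Beurling--Helson theorem \cite{bh} and to Kahane's conjecture, recently proved by Ohrysko \cite{ohr}.

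\section{Proofs}
We use the following properties of $N_F$, valid for $0<\tau\le t$:
\begin{gather}
N_F(t)\le t^{-2}\|F\|_{L^2}^2,\qquad N_{F+H}(t)\le2N_F(t)+2N_H(t),\label{eq:sub}\\
N_F(\tau)\le N_F(t)+2|\spec F|\log(t/\tau).\label{eq:scale}
\end{gather}
All hold term by term. For the second, note that $1+|a+b|^2\le(1+|a|^2)^2(1+|b|^2)^2$.

\subsection{Three Lemmas.}
Let $\psi:\R\to\R$ be the $2$-periodic function with $\psi(y)=y$ on $[-1/2,1/2]$ and $\psi(y)=1-y$ on $[1/2,3/2]$. It is $1$-Lipschitz.

\begin{lemma}\label{l1}
Let $Y_1,\dots,Y_L$ be independent real random variables with mean zero and $|Y_i|\le1/2$. Put $Y=\sum Y_i$ and $\nu=\E Y^2$. Then
$$\E|Y-\psi(Y)|^2\le25\nu^2.$$
\end{lemma}
\begin{proof}
We have $|y-\psi(y)|\le2(|y|-1/2)_+\le2(y^2-1/4)_+$. Let $i^*$ be an index maximizing $|Y_i|$, and set
$$U_1=\sum_{i\ne j}Y_iY_j,\qquad U_2=\sum_{i\ne i^*}Y_i^2.$$
Since $Y^2=U_1+U_2+Y_{i^*}^2$ and $Y_{i^*}^2\le1/4$, we get $|Y-\psi(Y)|\le2|U_1|+2U_2$. Independence gives $\E U_1^2\le2\nu^2$. In the expansion of $U_2^2$, bound each diagonal term $Y_i^4$ by $Y_i^2Y_{i^*}^2$. This gives $U_2^2\le\sum_{i\ne j}Y_i^2Y_j^2$, so $\E U_2^2\le\nu^2$. The claim follows from $2\sqrt2+2\le5$.
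\end{proof}

The next lemma combines the capacity bound for a Gaussian channel \cite{ct} with the entropy proof of Chang's inequality by Impagliazzo, Moore \& Russell \cite{imr}.

\begin{lemma}\label{l2}
Let $v_1,\dots,v_L$ be vectors in a finite-dimensional real Hilbert space and let $\lambda>0$. Let $\sigma$ be uniform on $\{-1,1\}^L$, and let $\gamma$ be an independent standard Gaussian vector in that space. Put
$$Z=\sum_i\sigma_iv_i+\lambda\gamma,\qquad m=\E(\sigma\,|\,Z),\qquad B=\E\,mm^T.$$
Then
$$\sum_{i,j}B_{ij}^2\le\tr B\le\log\det\Big(I+\lambda^{-2}\sum_iv_i\otimes v_i\Big).$$
\end{lemma}
\begin{proof}
For $\theta\in\R^L$, Jensen's inequality gives $\E\langle m,\theta\rangle^2\le\E\langle\sigma,\theta\rangle^2=|\theta|^2$. The eigenvalues of $B$ therefore lie in $[0,1]$, which proves the first inequality.

For the second, we estimate the mutual information $\mathrm I(\sigma;Z)$ in two ways. Write $\mathrm H$ for entropy and $\mathrm h$ for differential entropy. Gaussians maximize $\mathrm h$ for a given covariance, so
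$$\mathrm I(\sigma;Z)=\mathrm h(Z)-\mathrm h(\lambda\gamma)\le\frac12\log\det\Big(I+\lambda^{-2}\sum_iv_i\otimes v_i\Big).$$
A random sign with mean $\mu$ has entropy at most $\log2-\mu^2/2$. By subadditivity of conditional entropy,
$$\mathrm I(\sigma;Z)\ge\sum_i\big(\log2-\mathrm H(\sigma_i\,|\,Z)\big)\ge\frac12\sum_i\E m_i^2=\frac12\tr B.$$
\end{proof}

\begin{lemma}\label{l3}
Let $F:G\to\Z$ and $s=|\spec F|$. Then
$$s\log2\le\sum_x\log\big(1+s|\check F(x)|\big).$$
If $F$ is not constant, then $s\ge q-1$, where $q$ is the smallest prime factor of $|G|$.
\end{lemma}
\begin{proof}
We may assume $s\ge1$. Characters are linearly independent, so there are $\xi_1,\dots,\xi_s\in G$ for which the matrix $U=(e_x(\xi_i))_{i\le s,\,x\in\spec F}$ is invertible. Then
$$\big(F(\xi_i+\xi_j)\big)_{i,j}=U\operatorname{diag}(\check F(x))\,U^T$$
is a nonsingular integer matrix, and its determinant has modulus at least $1$. Hadamard's inequality gives $|\det U|^2\le s^s$, hence $\prod_{x\in\spec F}\big(s|\check F(x)|\big)\ge1$. The first claim now follows from $1+y\ge2\sqrt y$.

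If $F$ is not constant, then $\spec F$ contains some $x$ of order $d>1$. The Galois conjugates of $\check F(x)\in\mathbb Q(e^{2\pi i/d})$ are the numbers $\check F(kx)$ with $\gcd(k,d)=1$. None of them vanishes, so $s\ge\varphi(d)\ge q-1$.
\end{proof}

\subsection{The rounding error.}
The following estimate is the main step.

\begin{lemma}\label{l4}
Let $P:G\to\R$ satisfy $|\spec P|\le M$ and $N_P(\tau)\le D$, where $\tau>0$ and $D$ is a positive integer. Write $P=F+r$, where $F$ is integer-valued and $|r|\le1/2$, and suppose $\|r\|_{L^2}^2\le\varepsilon$. Then, for every nonempty $\Sigma\subset\Gamma$,
$$\sum_{x\in\Sigma}|\check r(x)|^2\le2D\max_{x\in\Sigma}|\check r(x)|^2+4M\tau^2+400D\varepsilon^2.$$
\end{lemma}
\begin{proof}
We may assume $P\ne0$. Let $\mathcal V\subset L^2(G)$ consist of the real-valued functions with spectrum in $\spec P$. This set is symmetric, so $\dim_\R\mathcal V=|\spec P|\le M$. Put $L=4D$. Choose independently uniform points $\xi_1,\dots,\xi_L\in G$, uniform signs $\sigma_1,\dots,\sigma_L$, and a standard Gaussian vector $\gamma\in\mathcal V$. Write $X=(\xi_1,\dots,\xi_L)$, and let $P_i,F_i,r_i$ be the translates $P(\cdot+\xi_i)$, $F(\cdot+\xi_i)$, $r(\cdot+\xi_i)$. Define
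$$S=\sum_i\sigma_iP_i,\qquad R=\sum_i\sigma_ir_i,\qquad Z=S+\tau\sqrt L\,\gamma.$$
With $m=\E(\sigma\,|\,X,Z)$, the best mean-square prediction of $R$ from $(X,Z)$ is
$$R_0=\E(R\,|\,X,Z)=\sum_im_ir_i.$$

\textit{The prediction is accurate.} We have
$$S-\sum_iF_i=R+\sum_i(\sigma_i-1)F_i,$$
and the last sum takes even integer values. Hence $\psi(S-\sum F_i)=\psi(R)$ at every point of $G$. The function $R_1=\psi(Z-\sum F_i)$ depends only on $(X,Z)$, and
$$\E\|R_1-\psi(R)\|_{L^2}^2\le\E\|Z-S\|_{L^2}^2\le LM\tau^2.$$
For fixed $\xi\in G$, the variables $\sigma_ir(\xi+\xi_i)$ satisfy the assumptions of Lemma \ref{l1} with $\nu\le L\varepsilon$. Averaging over $\xi$ gives $\E\|R-\psi(R)\|_{L^2}^2\le25L^2\varepsilon^2$. Therefore
\begin{equation}\label{eq:pred}
\E\|R-R_0\|_{L^2}^2\le\E\|R-R_1\|_{L^2}^2\le2LM\tau^2+50L^2\varepsilon^2.
\end{equation}

\textit{The signs remain uncertain.} Let $B=\E(mm^T\,|\,X)$. The complexification of the operator $\E\,P_1\otimes P_1$ on $\mathcal V$ sends $e_x$ to $|\check P(x)|^2e_x$. Apply Lemma \ref{l2} for fixed $X$, and then use the concavity of $\log\det$. This gives
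\begin{equation}\label{eq:info}
\E\sum_{i,j}B_{ij}^2\le\E\tr B\le\log\det\big(I+\tau^{-2}\,\E\,P_1\otimes P_1\big)=N_P(\tau)\le D.
\end{equation}

\textit{Conclusion.} Let $\Pi$ be the orthogonal projection onto the span of $\{e_x:x\in\Sigma\}$, and put
$$a=\|\Pi r\|_{L^2},\qquad b=\max_{x\in\Sigma}|\check r(x)|.$$
We have $\langle\Pi r_i,\Pi r_j\rangle=\sum_{x\in\Sigma}|\check r(x)|^2e_x(\xi_i-\xi_j)$. For $i=j$ this equals $a^2$. For $i\ne j$ its mean square is $\sum_{x\in\Sigma}|\check r(x)|^4\le a^2b^2$. Separating the diagonal and using Cauchy--Schwarz and \eqref{eq:info}, we find
$$\E\|\Pi R_0\|_{L^2}^2=\E\sum_{i,j}B_{ij}\langle\Pi r_i,\Pi r_j\rangle\le Da^2+\sqrt D\,Lab.$$
Since $\Pi R_0=\E(\Pi R\,|\,X,Z)$, orthogonality and \eqref{eq:pred} give
\begin{align*}
La^2=\E\|\Pi R\|_{L^2}^2&=\E\|\Pi R_0\|_{L^2}^2+\E\|\Pi(R-R_0)\|_{L^2}^2\\
&\le Da^2+\sqrt D\,Lab+2LM\tau^2+50L^2\varepsilon^2.
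\end{align*}
Divide by $L=4D$ and use $\sqrt D\,ab\le a^2/4+Db^2$. The result is
$$a^2/2\le Db^2+2M\tau^2+200D\varepsilon^2.$$
\end{proof}

For a positive integer $M$ and $t>0$, call $P:G\to\R$ \emph{$(M,t)$-admissible} if
$$|\spec P|\le M,\qquad N_P(t)\le M,\qquad\|\dist(P,\Z)\|_{L^2}^2\le Mt^2.$$

\begin{lemma}\label{l5}
If $P$ is $(M,t)$-admissible and $Mt\le2^{-27}$, then there is a $(2^{18}M,2^{-20}t)$-admissible function $P'$ with $\|P-P'\|_A\le60Mt$.
\end{lemma}
\begin{proof}
Put $\tau=2^{-20}t$, so that $2\log(t/\tau)<28$. By \eqref{eq:scale}, we may apply Lemma \ref{l4} with $D=30M$ and $\varepsilon=Mt^2=2^{40}M\tau^2$. Write $P=F+r$ as in that lemma. Its last error term satisfies
$$400D\varepsilon^2=12000(Mt)^2\varepsilon\le2^{14}\cdot2^{-54}\cdot2^{40}M\tau^2=M\tau^2.$$
Order the coefficients of $r$ by decreasing modulus. Let $T_k$ be the sum of their squared moduli after the first $k$ have been removed, with $T_k=0$ for $k\ge|\Gamma|$. Lemma \ref{l4} gives
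$$T_k\le60M(T_k-T_{k+1})+5M\tau^2\qquad(k\ge0),$$
or equivalently
$$T_{k+1}-5M\tau^2\le\Big(1-\frac1{60M}\Big)\big(T_k-5M\tau^2\big).$$
Since $T_0\le\varepsilon$ and $e^{-30}<2^{-40}$, it follows that $T_{1800M}\le6M\tau^2$.

Let $Q$ be the part of the Fourier expansion of $r$ indexed by the first $1800M$ points in this ordering (all points, if there are fewer) and their negatives. Then $Q$ is real-valued, and
$$|\spec Q|\le3600M,\qquad\|Q\|_{L^2}^2\le Mt^2,\qquad\|r-Q\|_{L^2}^2\le6M\tau^2.$$
Cauchy--Schwarz gives $\|Q\|_A\le60Mt$. Set $P'=P-Q=F+(r-Q)$. Then $|\spec P'|\le3601M$ and $\|\dist(P',\Z)\|_{L^2}^2\le6M\tau^2$. Finally, \eqref{eq:sub} and \eqref{eq:scale} give
$$N_{P'}(\tau)\le2N_P(\tau)+2N_Q(\tau)\le60M+2(M+28\cdot3600M)\le2^{18}M.$$
\end{proof}

\subsection{Proof of the Theorem}
\begin{proof}
Each coefficient of $P$ contributes at least $\log2$ to $N$, and $\log(1+y)\ge y\log2$ for $0\le y\le1$. Hence
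\begin{equation}\label{eq:trunc}
|\spec P|\le\frac N{\log2},\qquad\|F-P\|_{L^2}^2\le\frac{Nt^2}{\log2}.
\end{equation}
If $P=0$, we take $F^*=0$. Otherwise $N\ge\log2$, and $M=\lceil N/\log2\rceil$ satisfies $M\le3N$ and $Mt\le2^{-27}$. The function $P$ is real-valued and $(M,t)$-admissible.

\textit{Iteration.} Each application of Lemma \ref{l5} divides the product of the two parameters by $4$, so the lemma can be applied indefinitely. We obtain a sequence $P^{(j)}$, starting from $P^{(0)}=P$, with
$$\|P^{(j+1)}-P^{(j)}\|_A\le60\cdot4^{-j}Mt,\qquad\|\dist(P^{(j)},\Z)\|_{L^2}^2\le2^{-22j}Mt^2.$$
It converges to an integer-valued function $F^*$ satisfying
$$\|F^*-P\|_{L^\infty}\le\|F^*-P\|_A\le80Mt<1/2.$$
Thus $F^*(\xi)$ is the integer nearest to $P(\xi)$, and $|F^*-P|\le|F-P|$ pointwise. By \eqref{eq:trunc},
$$\|F-F^*\|_{L^2}^2\le\frac{4Nt^2}{\log2}\le6Nt^2.$$

\textit{The spectrum.} Let $s=|\spec F^*|$. For $y\ge0$, Cauchy--Schwarz gives
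$$\log(1+sy)\le\tfrac12\log(1+y^2/t^2)+\tfrac12\log(1+s^2t^2)\le\tfrac12\log(1+y^2/t^2)+st.$$
Together with Lemma \ref{l3}, this yields
$$s\log2\le\sum_{x\in\spec P}\log\big(1+s|\check P(x)|\big)+s\|F^*-P\|_A\le\frac M2+81Mts.$$
Since $\log2-81Mt>1/2$, we conclude that $s\le M\le3N$. In particular $F^*-P$ has at most $2M$ nonzero coefficients, and so
$$\|F^*-P\|_A\le\sqrt{2M}\,\|F^*-P\|_{L^2}\le\sqrt2\,Mt\le5Nt.$$
\end{proof}

\subsection{Proof of Corollary \ref{c1}}
\begin{proof}
We first work in a general group. Let $q$ be the smallest prime factor of $|G|$, let $\Omega\subset G$, and put $\alpha=\min(|\Omega|,|G\setminus\Omega|)/|G|$. We claim that
\begin{equation}\label{eq:all}
N_{1_\Omega}(t)>\frac\delta t\qquad\mbox{whenever}\quad\frac1q\le t\le\alpha.
\end{equation}
If this fails at $t$, the Theorem gives an integer-valued $F^*$ with $|\spec F^*|\le3\delta q<q-1$. By Lemma \ref{l3}, $F^*$ is constant. Then
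$$\alpha\le\|1_\Omega-F^*\|_{L^2}^2\le6\delta t<\alpha,$$
a contradiction. For $G=\Z_p$ and $|\Omega|\le p/2$ we have $\alpha q=|\Omega|$. Integrating \eqref{eq:all} and using \eqref{eq:int} gives $\pi\|1_\Omega\|_A\ge\delta\log|\Omega|$.
\end{proof}

\subsection{Proof of Corollary \ref{c2}}
\begin{proof}
Put $v=\widehat g/\widehat f$ and $\Omega=\{\Rem v<0\}$, and let $\alpha$ be as above. Define
$$W=\frac{1-v}2=\frac{\widehat f-\widehat g}{2\widehat f},\qquad\eta=\kappa\big\||\widehat f|-|\widehat g|\big\|_{L^2}+\kappa J.$$
The Wiener norm is submultiplicative, so $\|W\|_A\le\kappa\|f-g\|_{\ell^1}/2$. Pointwise,
$$2|W-1_\Omega|\le\big||\Rem v|-1\big|+|\Imn v|\le\big||v|-1\big|+2|\Imn v|.$$
As $|1/\widehat f|\le\kappa$, this implies $\|W-1_\Omega\|_{L^2}\le\eta$. Let $a=\max(1/q,4\eta^2/\delta)$. For $a\le t\le\alpha$, \eqref{eq:all} and \eqref{eq:sub} give
$$\frac\delta t<2N_W(t)+\frac{2\eta^2}{t^2}\le2N_W(t)+\frac\delta{2t}.$$
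Thus $N_W(t)\ge\delta/(4t)$ on this interval, and \eqref{eq:int} yields
$$\alpha\le a\exp\big(2\pi\delta^{-1}\kappa\|f-g\|_{\ell^1}\big).$$
This bound is trivially true if $\alpha<a$. Since $\widehat f-\widehat g=2\widehat fW$ and $\widehat f+\widehat g=2\widehat f(1-W)$,
$$\min_\pm\|f\pm g\|_{\ell^2}\le2\|\widehat f\|_{L^\infty}(\sqrt\alpha+\eta),$$
which proves the estimate for finite groups.

On $\Z^n$, Wiener's lemma shows that $\kappa<\infty$. Periodize $f$ and $g$ to $\Z_p^n$. This restricts their Fourier transforms to a grid and does not increase $\kappa$, $\|\widehat f\|_{L^\infty}$ or $\|f-g\|_{\ell^1}$. The squares of the remaining norms become Riemann sums of continuous functions. Now let $p\to\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{c3}}
\begin{proof}
Put $\varepsilon=|\beta-1/3|$. By \eqref{eq:int}, it suffices to prove $N_{1_\Omega}(t)>\delta/t$ for $4\varepsilon\le t\le1$. Suppose this fails at $t$. Let $F^*$ be given by the Theorem, so that $s=|\spec F^*|\le3\delta/t$, and let $\beta^*$ be its mean. Because $1_\Omega-F^*$ is integer-valued,
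$$|\beta^*-1/3|\le\varepsilon+\|1_\Omega-F^*\|_{L^2}^2\le t/4+6\delta t<t/3.$$

On the other hand, $\beta^*$ is a dyadic rational with a small denominator, as in the granularity results of \cite{gossw}. To see this, note that for any set of nonzero points $x$, averaging gives a $\xi$ with $e_x(\xi)=-1$ for at least half of them. Apply this repeatedly to the nonzero points of $\spec F^*$ not yet covered. The chosen elements generate a subgroup $G_0$ with $|G_0|\le\max(1,2s)\le1/t$, and all these characters have mean zero on $G_0$. So $\beta^*$ is the mean of $F^*$ over $G_0$ and belongs to $|G_0|^{-1}\Z$. Since $|G_0|$ is a power of $2$,
$$|\beta^*-1/3|\ge\frac1{3|G_0|}\ge\frac t3,$$
a contradiction.
\end{proof}

\subsection{Proof of Corollary \ref{c4}}
\begin{proof}
Suppose $F\ne0$ and put $\alpha=\|F\|_{L^2}^2$. By \eqref{eq:int}, there is $t\in[\alpha e^{-4K/\delta},\alpha]$ with $N_F(t)\le\delta/t$. The Theorem gives $F^*$ with $\|F-F^*\|_{L^2}^2\le\alpha/4$. Hence $F^*\ne0$, and
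$$\frac{|\supp F^*|}{|G|}\,|\spec F^*|\le\|F^*\|_{L^2}^2\cdot\frac{3\delta}t\le\frac{27\delta\alpha}{4t}\le e^{4K/\delta}.$$
The spectra of $P$ and $F-P$ are disjoint, and $\|F^*\|_A\ge\|F^*\|_{L^\infty}\ge1$. Therefore
$$\|F-F^*\|_A\le\|F\|_A-\|F^*\|_A+10\delta\le\|F\|_A-\tfrac12\|F^*\|_A.$$
Take $F_1=F^*$ and repeat the argument with $F-F^*$. The norms of the pieces sum to at most $2K$ and each is at least $1$, so the remainder is zero after at most $2K$ steps.
\end{proof}

\end{document}
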